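# Efficient estimation and likelihood ratio tests in semiparametric generalized linear models for unbounded time-series data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counts and measurements recorded over time rarely have a natural upper bound. Fung and Huang (2016) fit generalized linear models to such series by maximizing an empirical likelihood over both the mean-model parameters and an unspecified response distribution, and they give a consistency theorem for bounded responses. We show that the same estimator is root-$n$ consistent, asymptotically normal and as efficient as if the response distribution were known. Its likelihood ratio statistic is asymptotically $\chi^2$. The responses and their conditional means may both be unbounded, provided the tails of the means are lighter by a power. This covers the Gaussian ARMA(1,1) model and the linear Poisson autoregression. Root-$n$ consistency can fail when the two tails are of the same order.

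## 1 Introduction

In epidemiological time series it is often easier to model the conditional mean than to choose a conditional distribution. The polio counts of Zeger (1988) are a standard illustration. Fung and Huang (2016) find that neither a Poisson nor a negative-binomial distribution describes them well, and estimate the distribution from the data instead. Their theorem, however, concerns bounded responses and gives only consistency. Their likelihood ratio tests are supported by simulation.

This paper develops the large-sample theory for their models,
$$
Y_t\mid\mathcal F_{t-1}\sim \mathrm{ExpFam}\{\mu_t(\xi)\},\qquad t=1,\dots,n. \tag{1}
$$
Here $\mathcal F_{t-1}$ contains past responses and past and current covariates, and $\xi=(\beta^T,\gamma^T)^T\in\Xi$ collects the regression and dependence parameters. The exponential family is unknown. The following examples satisfy our conditions, as detailed in Section 5. The first two are among those of Fung and Huang, but lie outside their theorem.

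**Example 1** (Gaussian ARMA). Let $Y_t=\mu_t+Z_t$, where $Z_t$ is Gaussian white noise and
$$
\mu_t=\omega+a\mu_{t-1}+bY_{t-1}. \tag{2}
$$
This is an ARMA(1,1) process with autoregressive coefficient $a+b$ and moving average coefficient $-a$.

**Example 2** (Poisson autoregression). Let $Y_t$ be conditionally Poisson with mean (2).

**Example 3** (Trends and seasonality). Let $\log\mu_t=x_{nt}^T\beta+\gamma^T\psi(Y_{t-1},\dots,Y_{t-r})$, where $\psi$ and the regressors $x_{nt}$ are bounded. The regressors may include $t/n$, harmonics and step functions. The responses may be, for instance, negative-binomial or gamma with a fixed unknown shape.

The semiparametric formulation is due to Rathouz and Gao (2009). For independent data, Huang (2014) proves joint asymptotic normality of the estimators and a $\chi^2$ limit for the likelihood ratio, and Huang and Zhang (2016) extend the normality result to additive models. Huang and Rathouz (2017) show that the mean is orthogonal to the response distribution, which is why no loss of efficiency should be expected. For time series, Davis and Liu (2016) treat a known exponential family. Quasi-likelihood and weighted least squares methods need no family, but their efficiency depends on a working variance model (Ahmad and Francq, 2016; Aknouche and Francq, 2023; Armillotta and Gorgi, 2024). We know of no limit distribution for the empirical likelihood estimator with dependent data, or with unbounded conditional means even for independent data.

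We obtain such limits for the global maximizer, with no trimming, penalty or tuning parameter. The main difficulty is that the fitted variance function weights the estimating equation for $\xi$, and could nearly vanish where the data are sparse. We rule this out using the score equation for the response distribution.

## 2 The semiparametric model for time-series data

Let $F$ be a nondegenerate distribution whose cumulant generating function $K_F$ is finite near zero. Its $\theta$-tilt is $\exp\{\theta y-K_F(\theta)\}\,dF(y)$. Write $F_m$ for the tilt with mean $m$, $\theta_F(m)$ for its parameter and $V_F(m)$ for its variance. Then $\theta_F'=1/V_F$.

Model (1) states that, for some unknown $F^*$,
$$
Y_t\mid\mathcal F_{t-1}\sim Q_t^*=F^*_{\mu_t^*},\qquad \mu_t^*\in\mathcal M .
$$
Here $\mathcal M$ is the open interval of means obtained as $\theta$ ranges over the interior of $\{K_{F^*}<\infty\}$. Let $\theta_t^*$ and $V_t^*$ be the tilt and variance of $Q_t^*$, and put $e_t=Y_t-\mu_t^*$.

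**Remark 1.** We distinguish the true conditional mean $\mu_t^*$ from the computed mean $\mu_t(\xi^*)$ at the true parameter. This allows a recursion such as (2) to be started at an arbitrary value.

## 3 Estimation by maximum empirical likelihood

### 3.1 Methodology

For $F$ with support $\{Y_1,\dots,Y_n\}$, define
$$
l(\xi,F)=\sum_{t=1}^n\log F_{\mu_t(\xi)}(\{Y_t\}),\qquad pl(\xi)=\sup_F l(\xi,F).
$$
Call $\xi$ *feasible* if every $\mu_t(\xi)$ lies in $(Y_{\min},Y_{\max})$, and set $l=-\infty$ otherwise. Up to a constant arising from ties, this is the criterion of Fung and Huang. A maximum empirical likelihood estimator (MELE) is any maximizer $(\hat\xi,\hat F)$.

Let $\dot\mu_t$ be the gradient of $\mu_t$ at $\xi^*$, and put
$$
\Delta_n=\frac1{\sqrt n}\sum_t\frac{\dot\mu_te_t}{V_t^*},\qquad
\mathcal I=\operatorname*{plim}_{n\to\infty}\frac1n\sum_t\frac{\dot\mu_t\dot\mu_t^T}{V_t^*}.
$$
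These are the score and information of the parametric model in which $F^*$ is known. Write $\|\cdot\|_K$ for the supremum distance between distribution functions.

The regularity conditions are listed in Appendix A.1. Conditions C1–C3 concern smoothness, moments and identification. Condition C4 is imposed on each tail separately. It asks either that the means stay away from that end of $\mathcal M$, or that the series is stationary and mixing, with a regular tail satisfying
$$
P(\mu_t^*>x)\le P(Y_t>x)^{1+c}\quad\text{for some } c>0 \text{ and all large } x. \tag{3}
$$

**Theorem 1** (Asymptotic normality and efficiency). *Assume C1–C4. A MELE exists with probability tending to one, and every MELE has the following properties.*

*(a) We have*
$$
\sqrt n(\hat\xi-\xi^*)=\mathcal I^{-1}\Delta_n+o_p(1)\to N(0,\mathcal I^{-1})
$$
*in distribution. The estimator of $\mathcal I$ obtained by substituting $(\hat\xi,\hat F)$ is consistent.*

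*(b) For every $\varepsilon>0$,*
$$
n^{-1}\sum_t\|\hat F_{\mu_t(\hat\xi)}-Q_t^*\|_K=O_p(n^{-1/4+\varepsilon}).
$$

*(c) Suppose that in each direction either $F^*$ has bounded support, or C4(b) holds and $\mu_1^*$ is unbounded. Then $\sup_{m\in M}\|\hat F_m-F_m^*\|_K\to0$ in probability for every compact $M\subset\mathcal M$.*

Since $F$ is identified only up to a tilt, part (c) states the consistency of $\hat F$ after fixing its mean. All proofs are in the Appendix.

### 3.2 The role of the tail condition

The exponent in (3) cannot be lowered to one. Nor can boundedness simply be deleted from the consistency theorem of Fung and Huang.

**Theorem 2** (Failure for comparable tails). *There are correctly specified models with independent, identically distributed observations and scalar $\xi$ that behave as follows.*

*(a) In the first, C1–C4 hold except that $c=0$ in (3). With probability bounded away from zero, every feasible $\xi$ satisfies $|\xi-\xi^*|>1/(1+\log n)$.*

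*(b) In the second, the parametric maximum likelihood estimator is consistent. With probability bounded away from zero, every feasible $\xi$ satisfies $|\xi-\xi^*|>1/2$.*

## 4 Inference by the likelihood ratio test

Consider $H_0:A\xi=a_0$, where $A$ has full row rank $k$, and let
$$
LRT=2\Big\{\sup_{\xi\in\Xi}pl(\xi)-\sup_{\xi\in\Xi,\ A\xi=a_0}pl(\xi)\Big\}.
$$

**Theorem 3** (Chi-squared calibration). *Assume C1–C4. Uniformly for $s$ in bounded sets,*
$$
pl(\xi^*+s/\sqrt n)-pl(\xi^*)=s^T\Delta_n-\tfrac12s^T\mathcal Is+o_p(1).
$$
*Under $H_0$, $LRT\to\chi^2_k$ in distribution.*

For the models covered here, this proves the calibration proposed in Section 4 of Fung and Huang. Inverting the test gives asymptotically valid confidence regions.

## 5 Model examples

**Corollary 1.** *Let $\Xi$ be compact and convex, with $\xi^*$ in its interior. Theorems 1 and 3, including Theorem 1(c), hold for the following stationary processes, with the fitted recursion (2) started at any fixed positive value:*

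*(a) Example 1, if $|a^*+b^*|<1$, $b^*\ne0$ and $\Xi\subset\{|a|<1\}$;*

*(b) Example 2, if $a^*+b^*<1$ and $\Xi\subset\{\omega>0,\ 0\le a<1,\ b\ge0\}$.*

In Example 3 all means lie in a compact subset of $\mathcal M=(0,\infty)$. Conditions C2 and C4 are then automatic, as they are for any $F^*$ when the means lie in a compact subset of $\mathcal M$. Only C1 and C3 need checking, and no stationarity or mixing is required.

## 6 Discussion

Under C1–C4, leaving the exponential family unspecified costs nothing asymptotically in estimating or testing the mean model. For unbounded series, the tail condition ensures that many responses lie beyond the largest conditional mean. Theorem 2 shows what can happen otherwise.

The results have three limitations. First, we assume smoothness and identification explicitly, whereas Fung and Huang assume consistency of the parametric estimator. Second, the mean function must not depend on $F$. This excludes GLARMA recursions whose residuals are scaled by the fitted variance $V_F$, for which orthogonality need not hold. Third, we do not obtain a limit process for $\hat F$, as Huang (2014) does for independent data, and we do not claim that the rate in Theorem 1(b) is optimal.

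## Appendix

### A.1 Regularity conditions

"With high probability" (w.h.p.) means on an event whose probability tends to one. Write $X\prec Z$, or $X=O_\prec(Z)$, if $|X|\le n^\varepsilon Z$ w.h.p. for every $\varepsilon>0$. When the two sides depend on $t\le n$, $\xi$, $F$ or other arguments, the inequality must hold for all of them simultaneously. For example, $X_t\prec1$ for any stationary sequence with moments of all orders. The data may form a triangular array, with $F^*$ and $\xi^*$ fixed.

**C1.** The set $\Xi$ is compact and convex, and $\xi^*$ is interior. Each $\mu_t(\xi)$ is $\mathcal F_{t-1}$-measurable and three times continuously differentiable in $\xi$. It and its first three derivatives are $\prec1$. Also $\sum_t|\mu_t(\xi^*)-\mu_t^*|=O_p(1)$.

**C2.** We have $\theta_t^*\prec1$, $1/V_t^*\prec1$, and $E(|Y_t|^k\mid\mathcal F_{t-1})\prec1$ for each $k$.

**C3.** The limit $\mathcal I$ exists and is nonrandom and positive definite. For some $\lambda_0>0$, w.h.p.,
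$$
n^{-1}\sum_t\{\mu_t(\xi)-\mu_t(\xi^*)\}^2\ge\lambda_0\|\xi-\xi^*\|^2\quad\text{for all }\xi\in\Xi.
$$

**C4.** The upper tail is of one of the following types, and so is the lower tail after reversing signs.

- (a) There is a constant $\bar\mu\in\mathcal M$ with $\mu_t^*\le\bar\mu$ and $\mu_t(\xi)\le\bar\mu$ for all $t$ and $\xi$.
- (b) The process $(Y_t,\mu_t^*)$ is stationary and ergodic and does not depend on $n$. The process $(Y_t)$ is strongly mixing at a geometric rate and has moments of all orders. The function $H(x)=P(Y_1>x)$ is positive, $\log H(x+1)/\log H(x)\to1$ as $x\to\infty$, and (3) holds.

We argue for the upper tail, the lower being symmetric. Put $m_t=\mu_t(\xi)$, $m_t^\circ=\mu_t(\xi^*)$ and $R=1+Y_{\max}-Y_{\min}$. By C2 and Markov's inequality, $Y_t\prec1$, so $R\prec1$. The point of an interval $I$ nearest to $m$ is denoted by $[m]_I$.

### A.2 Tilts and martingales

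For $F$ supported on the data and a function $h$, write
$$
V=V_F,\qquad g(m)=\int h\,dF_m,\qquad \|h\|=\max_t|h(Y_t)|,\qquad \ell_F(y,m)=\log F_m(\{y\}).
$$
Then $\partial_m\ell_F(y,m)=(y-m)/V(m)$. In the next lemma, part (ii) is classical (see Shaked, 1980), and the summand in (4) is the score operator of Huang (2014).

**Lemma 1.**

*(i) We have $|V'|\le R$, $|g^{(j)}|\le C_j\|h\|(R/V)^j$ and $|(1/V)^{(j)}|\le C_j(R/V)^j/V$. If $h\ge0$ then $|g'|\le Rg/V$. If $h$ is 1-Lipschitz then $|g'|\le1$, and if $h$ is nondecreasing then $g'\ge0$.*

*(ii) If $h$ is convex, so is $g$.*

*(iii) Let $G$ be supported on the data. If its $s$-tilt, $s>0$, has mean $m<y$, then $s(y-m)\le-\log G[y,\infty)$. Tilting by any $s$ changes each log-probability by at most $|s|R$.*

*(iv) For feasible $\xi$, there are $F$ with $l(\xi,F)$ arbitrarily close to $pl(\xi)$ such that*
$$
\Big|\sum_t\{h(Y_t)-g(m_t)-g'(m_t)(Y_t-m_t)\}\Big|\le\|h\|\quad\text{for all }h. \tag{4}
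$$
*Any maximizer of $l(\xi,\cdot)$ satisfies (4).*

*Proof.* (i) The $j$th derivatives of $g$ and $V$ with respect to $\theta$ are cumulants, bounded by $C_j\|h\|R^j$ and $C_jR^jV$ respectively. The third central moment is at most $RV$ in absolute value. Induction with $\partial_m=V^{-1}\partial_\theta$ gives the first three bounds. The others follow from
$$
Vg'=\operatorname{cov}\{h(Y),Y\}=\tfrac12E[\{h(Y)-h(Y')\}(Y-Y')],
$$
where $Y$ and $Y'$ are independent with law $F_m$.

(ii) Differentiation gives $g''=V^{-2}\int hP\,dF_m$, where $P(y)=(y-m)^2-V'(m)(y-m)-V(m)$. This quadratic is orthogonal to affine functions and has two real roots. Subtracting from $h$ its chord through those roots makes the integrand nonnegative.

(iii) Convexity gives $K_G(s)\le sm$, while $G[y,\infty)e^{sy-K_G(s)}\le1$. Also $K_G(s)$ lies between $sY_{\min}$ and $sY_{\max}$.

(iv) Along $dF^{(s)}\propto e^{sh}dF$, the tilt required for mean $m$ has derivative $-g'(m)$ at $s=0$. The sum in (4) is therefore the derivative of $l$ in the direction $h$. As a function of the vector $f$ of unnormalized log-masses, $l$ is smooth and nonpositive. Maximize $l-\delta(1+\|f\|_2^2)^{1/2}$ and let $\delta\downarrow0$. ∎

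**Lemma 2.** *Fix $\lambda>0$ and constants $C_j$, and let $L=n^\lambda$. Let $z_t,\zeta_t\prec1$ be given predictable sequences. Consider all $\xi\in\Xi$, all compact intervals $I\subset[-L,L]$, and all functions $f$ on $I$ with $|f^{(j)}|\le C_jL^{j+1}$ for $j\ge0$. With $a_t=f([m_t]_I)-\zeta_t$, we have, uniformly,*
$$
\sum_ta_tz_te_t\prec L\Big\{1+\Big(\sum_ta_t^2\Big)^{1/2}\Big\}.
$$

*Proof.* Fix $k$. Move the endpoints of $I$ inwards to a grid of mesh $(nL^2)^{-1}$. If $I$ contains no grid point, replace $f$ by a rounded constant. Otherwise, on cells of length $(nL^{k+1})^{-1/k}$, replace $f$ by its Taylor polynomial of degree $k-1$ with rounded coefficients. Move $\xi$ to a grid of mesh $(nL)^{-2}$.

This gives a deterministic net of log-cardinality at most $T=CL^{2+1/k}n^{1/k}\log n$. Since $f([\cdot]_I)$ is $C_1L^2$-Lipschitz, the net approximates every sequence $(a_t)$ within $O(1/n)$ w.h.p. The sum changes by $O_\prec(1)$.

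For a member of the net, put $D_t=a_tz_te_t$ and $\Gamma=\sum_t\{D_t^2+E(D_t^2\mid\mathcal F_{t-1})\}$. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$$
E\exp\Big(s\sum_tD_t-s^2\Gamma/2\Big)\le1.
$$
Take a union bound over the net and over $s=\pm2^j$ with $|j|\le\log^2n$. Choosing $|s|$ within a factor two of $\{T/(1+\Gamma)\}^{1/2}$ gives $|\sum_tD_t|\le C\{T(1+\Gamma)\}^{1/2}$ w.h.p. Finally, $\Gamma\prec\sum_ta_t^2$, and $k$ is arbitrary. ∎

### A.3 Counting observations

Let $\kappa=1/50$ and $B=\{\xi\in\Xi:\|\xi-\xi^*\|\le n^{-\kappa}\}$. Let $U$ be the smallest interval containing $\mu_t(\xi)$ for all $t\le n$ and $\xi\in B$. Put $N(x)=\#\{t:Y_t>x\}$ and $N^*(x)=\#\{t:\mu_t^*>x\}$.

**Lemma 3.** *Suppose the upper tail is of type (b). Let $c_1=c/(2+2c)$, and let $k_n$ be the largest integer with $H(k_n)\ge n^{c_1-1}$. The following hold uniformly for real $x$ and integer $k$ in $[0,k_n]$.*

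*(i) $H(x-j)\prec H(x+j)$ for fixed $j$, and $nH(k)/2\le N(k)\le2nH(k)$ w.h.p.*

*(ii) $\#\{t:\mu_t(\xi)>x\}\prec1+nH(x)^{1+c}$ for $\xi\in B$.*

*(iii) $\max U\le k_n-5$ w.h.p.*

*Proof.* The moment assumption gives $k_n\prec1$. For large $x$,
$$
H(x+j)\ge H(x-j)^{1+\varepsilon}\ge n^{-\varepsilon}H(x-j).
$$
The covariance of $1(Y_s>k)$ and $1(Y_t>k)$ is at most $\min\{H(k),C\varrho^{|t-s|}\}$ for some $\varrho<1$. Hence $\operatorname{var}N(k)\le CnH(k)\log n$. Chebyshev's inequality and a union bound prove (i).

Markov's inequality and a union bound give $N^*(k)\prec nH(k)^{1+c}$. On $B$ we have $m_t-m_t^\circ\prec n^{-\kappa}$, and $|m_t^\circ-\mu_t^*|>1/2$ for only $O_p(1)$ indices. This proves (ii).

For every fixed $j$, $nP(\mu_1^*>k_n-j)\le n^{-c/2+o(1)}$. Since $\max_t|m_t^\circ-\mu_t^*|=O_p(1)$, part (iii) follows. ∎

Fix $d\in(0,1/4]$ such that $\bar\mu+4d\in\mathcal M$ if the upper tail is of type (a), and likewise for the lower tail. For $0<\alpha\le1/20$, define a deterministic *central interval* $J_\alpha=[b_-,b_+]$. For type (a), take $b_+=\bar\mu+d$. For type (b), take $b_+$ to be the largest integer with $H(b_+)\ge n^{-\alpha}$, so that $H(b_++j)=n^{-\alpha+o(1)}$ for fixed $j$. Define $b_-$ symmetrically.

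The next lemma says that no mean function separates the responses above a central level from those below it.

**Lemma 4.** *Let $v=\exp(-n^{2\alpha})$ and*
$$
S(\xi,u,x)=\#\{t:m_t\le u+v,\ Y_t\ge x+d\}+\#\{t:m_t\ge u-v,\ Y_t\le x-d\}.
$$
*Then $n^{1-\alpha}\prec S(\xi,u,x)$, uniformly in $\xi\in\Xi$, $u\in\mathbb R$ and $x\in J_\alpha$.*

*Proof.* Let $\pi_t(x)=\min\{Q_t^*[x+2d,\infty),\,Q_t^*(-\infty,x-2d]\}$. We first show that
$$
n^{1-\alpha}\prec\sum_t\pi_t(x)\qquad(x\in J_\alpha). \tag{5}
$$
Some compact $M_0\subset\mathcal M$ contains a fixed positive fraction of the $\mu_t^*$ w.h.p. This is immediate if both tails are of type (a), and follows from ergodicity otherwise. For these $t$ and any fixed $k_0$, $\pi_t(x)$ is bounded below on $J_\alpha\cap[-k_0,k_0]$.

It remains to consider a tail of type (b) and $k_0\le x\le b_+$. Put $k=\lfloor x\rfloor$. If $\mu_t^*\le k-2$, Cantelli's inequality gives $Q_t^*(-\infty,x-2d]\ge1/(1+V_t^*)$. Therefore
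$$
(1+\max_tV_t^*)\sum_t\pi_t(x)\ge\sum_tQ_t^*(k+2,\infty)-N^*(k-2).
$$
By Azuma's inequality and Lemma 3, the sum on the right is $N(k+2)+O_\prec(\sqrt n)\ge nH(k+2)/3$ w.h.p. Moreover, $N^*(k-2)\le nH(k+2)/6$ for all $k\ge k_0$, except with probability at most
$$
6\sum_{k\ge k_0}H(k-2)^{1+c}/H(k+2).
$$
The terms are eventually at most $H(k-2)^{c/2}$, so this bound tends to zero as $k_0\to\infty$. This proves (5).

We may restrict to $|u|\le n$. Approximate $(\xi,u,x)$ by $(\xi',u',x')$ on grids of meshes $v/n$, $v/2$ and $d$. Then, w.h.p.,
$$
S(\xi,u,x)\ge\sum_t\big[1\{\mu_t(\xi')\le u',\,Y_t\ge x'+2d\}+1\{\mu_t(\xi')>u',\,Y_t\le x'-2d\}\big].
$$
The $t$th summand has conditional mean at least $\pi_t(x')$. The grid has $\exp\{O(n^{2\alpha})\}$ points, so Azuma's inequality bounds all fluctuations by $O_\prec(n^{1/2+\alpha})$. This is negligible compared with (5). ∎

Taking $|u|$ large in Lemma 4, and using Lemma 3(iii), we obtain w.h.p.
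$$
J_\alpha\cup U\subset[Y_{\min}+d,\,Y_{\max}-d]. \tag{6}
$$
Thus every $\xi\in B$ is feasible. By Lemma 1(iii), the empirical distribution reaches each mean $m_t^\circ$ with a tilt of size at most $d^{-1}\log n$. Hence $pl(\xi^*)\prec n$.

Call $(\xi,F)$ *admissible* if it satisfies (4) and $l(\xi,F)\ge pl(\xi^*)-\sqrt n$. Admissible pairs have $l(\xi,F)\prec n$. All bounds in Lemmas 5–8 are uniform over admissible pairs.

### A.4 A preliminary rate

**Lemma 5.** *For admissible $(\xi,F)$, we have $1/V_F\prec n^{2\alpha}$ on $J_\alpha$.*

*Proof.* Fix $x\in J_\alpha$. We first show that $V(u)>v^{1/3}$ whenever $|u-x|\le d/4$. Otherwise $V(u\pm v)\le2v^{1/3}$, because $|V'|\le R$. The laws $F_m$ increase stochastically in $m$. By Chebyshev's inequality, each observation counted in $S(\xi,u,x)$ then has fitted probability at most $8v^{1/3}/d^2$. Lemma 4 gives $n^{1+\alpha}\prec-l(\xi,F)$, a contradiction.

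Now take $h(y)=(y-x)_+$. Then $g$ is convex, $0\le g'\le1$ and $g(x)\le V(x)^{1/2}/2$. We may suppose that $g(x)\le d/16$, since otherwise there is nothing to prove. As $g(m)\ge(m-x)_+$, convexity gives
$$
g'(x-d/4)\le1/4,\qquad g'(x+d/4)\ge3/4.
$$
Choose $u$ between these points with $g'(u)=1/2$. On $[u-v,u+v]$ we have $V\ge v^{1/3}/2$ and $|g''|\le CR^3v^{-2/3}$. Hence $1/4\le g'\le3/4$ on that interval.

Combining (4) with $g(m)+g'(m)(x-m)\le g(x)$ gives
$$
\sum_t\big[\{1-g'(m_t)\}(Y_t-x)_++g'(m_t)(x-Y_t)_+\big]\le ng(x)+R.
$$
Since $g'$ is nondecreasing, the left side is at least $dS(\xi,u,x)/4$. Lemma 4 yields $n^{-\alpha}\prec g(x)$, as required. ∎

**Lemma 6.** *W.h.p., every admissible pair has $\xi\in B$.*

*Proof.* Take $\alpha=1/20$ and $J=J_\alpha$. Write $\bar m_t=[m_t]_J$ and $\bar m_t^\circ=[m_t^\circ]_J$. Let $E$ be the set of $t$ for which $Y_t$ or $m_t^\circ$ exceeds $b_+-1$ in an upper tail of type (b), or lies below $b_-+1$ in a lower tail of type (b). By Lemma 3, $|E|\prec n^{1-\alpha}$.

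We have no control of $V_F$ outside $J$, so we modify $F$ before using it at $\xi^*$. Put $\delta=n^{-3}$ and
$$
q(y)=\max_{m\in J}F_m(\{y\})=F_{[y]_J}(\{y\}),\qquad \chi(y)=\log\{1+\delta/q(y)\},\qquad d\tilde F\propto e^{\chi}dF.
$$
For $m\in J$, the $\theta_F(m)$-tilt of $\tilde F$ is obtained by adding mass at most $n\delta$ to $F_m$ and renormalizing. Its mean is within $n\delta R$ of $m$.

Choose $\tilde m_t\in J$ for which this mean equals $m_t^\circ$. This is possible when $t\notin E$. When it is impossible, take the endpoint of $J$ giving the nearest mean. In both cases $|\tilde m_t-\bar m_t^\circ|\le n\delta R$.

At the endpoint $b_+$, the tilt of $\tilde F$ gives mass at least $\delta/2$ to $Y_{\max}$. By (6) and Lemma 1(iii), the further tilt needed to reach $m_t^\circ$ is at most $d^{-1}\log(2/\delta)$. Together with Lemma 5, this gives
$$
\ell_{\tilde F}(Y_t,m_t^\circ)\ge\ell_F(Y_t,\bar m_t^\circ)+\chi(Y_t)-O_\prec\{n^{-1}+1(t\in E)\}.
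$$

In the other direction, replacing $m_t$ by $\bar m_t$ does not decrease $\ell_F(Y_t,\cdot)$ unless $m_t$ and $Y_t$ lie beyond the same end of $J$. In that case $t\in E$ and $\ell_F(Y_t,\bar m_t)=\log q(Y_t)$. Since $\ell_F\le0$, in all cases
$$
\ell_F(Y_t,m_t)\le\ell_F(Y_t,\bar m_t)+\chi(Y_t)+1(t\in E)\log(1/\delta).
$$
Admissibility gives $l(\xi,F)\ge l(\xi^*,\tilde F)-\sqrt n$. Therefore
$$
\sum_t\{\ell_F(Y_t,\bar m_t)-\ell_F(Y_t,\bar m_t^\circ)\}\ge-O_\prec(n^{1-\alpha}). \tag{7}
$$

As $V\le R^2$, the $t$th summand of (7) is at most
$$
\{\theta_F(\bar m_t)-\theta_F(\bar m_t^\circ)\}(Y_t-\bar m_t^\circ)-\frac{(\bar m_t-\bar m_t^\circ)^2}{2R^2}.
$$
Split $Y_t-\bar m_t^\circ$ as $e_t+(\mu_t^*-m_t^\circ)+(m_t^\circ-\bar m_t^\circ)$. Lemma 2, with $f=\theta_F-\theta_F(b_-)$ and $L=n^{3\alpha}$, bounds the total contribution of the first part by $O_\prec(n^{1/2+6\alpha})$. The second part contributes $O_\prec(n^{2\alpha})$. The third contributes a nonpositive amount, because $\theta_F$ is increasing. Thus
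$$
\sum_t(\bar m_t-\bar m_t^\circ)^2\prec n^{1-\alpha}.
$$

If $m_t$ or $m_t^\circ$ lies outside $J$, then either $t\in E$ or $|\bar m_t-\bar m_t^\circ|\ge1$. There are $O_\prec(n^{1-\alpha})$ such indices. Hence $\sum_t(m_t-m_t^\circ)^2\prec n^{1-\alpha}$, and C3 gives $\|\xi-\xi^*\|\prec n^{-1/40}$. ∎

### A.5 The fitted variance function

**Lemma 7.** *For admissible $(\xi,F)$, we have $1/V_F\prec1$ on $U$.*

*Proof.* Fix any $\alpha>0$ with $4\alpha<\kappa$, and with $12\alpha<c_1$ for each tail of type (b). Put $w=n^{-3\alpha}$. It suffices to show that $V\ge w$ on $U$ w.h.p.

By Lemma 5, $V>w$ on $J_\alpha$. Within the convex hull of $J_\alpha\cup U$, let $I=[x_-,x_+]$ be the largest interval containing $J_\alpha$ on which $V\ge w$. Call an endpoint *active* if $U$ extends beyond it, and suppose that at least one is active. If $x_+$ is active, the upper tail is of type (b), $V(x_+)=w$ and $b_+\le x_+\le k_n-5$.

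For an active upper endpoint, define
$$
h_1(y)=\min\{1,(y-x_+-1)_+\},\qquad h_2(y)=\min\{1,(y-x_++2)_+\},\qquad \nu=nH(x_+).
$$
For an active lower endpoint use the mirror images. If both are active, add the two versions of each quantity. The supports are then disjoint for large $n$, so each $h_i$ is 1-Lipschitz with values in $[0,1]$. Let $g_i(m)=\int h_i\,dF_m$. Lemmas 3 and 6 give
$$
\nu\ge n^{c_1},\qquad \nu\prec\sum_th_1(Y_t),\qquad\sum_th_2(Y_t)\prec\nu,\qquad\#\{t:m_t\notin I\}\prec1+\nu n^{-c\alpha}. \tag{8}
$$

For $m\le x_+$, the density $dF_m/dF_{x_+}$ is nonincreasing. At an active upper endpoint, Chebyshev's inequality therefore gives
$$
\frac{F_m(x_++1,\infty)}{F_m[x_+-1,x_++1]}\le\frac{F_{x_+}(x_++1,\infty)}{F_{x_+}[x_+-1,x_++1]}\le\frac w{1-w}.
$$
Thus $g_1\le2wg_2$ on $I$. With $G_i=\sum_tg_i([m_t]_I)$, it follows that $G_1\le2wG_2$.

We next compare $G_i$ with $\sum_th_i(Y_t)$. Since $0\le g_i\le1$ and $|g_i'|\le1$, (4) gives
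$$
\Big|\sum_th_i(Y_t)-G_i\Big|\le1+3R\,\#\{t:m_t\notin I\}+\Big|\sum_tg_i'([m_t]_I)(Y_t-m_t)\Big|.
$$
Put $L=n^{4\alpha}$. On $I$ we have $(g_i')^2\le|g_i'|\le Lg_i$. Write $Y_t-m_t=e_t+(\mu_t^*-m_t^\circ)+(m_t^\circ-m_t)$. By Lemmas 1 and 2, the last sum is
$$
O_\prec\{L+L^{3/2}G_i^{1/2}+n^{-\kappa}LG_i\}.
$$
Its absolute value is therefore at most $G_i/2+O_\prec(n^{12\alpha})$. By (8), for some fixed $\eta>0$,
$$
\Big|\sum_th_i(Y_t)-G_i\Big|\le G_i/2+O_\prec(\nu n^{-\eta}).
$$
Hence $\nu\prec G_1\le2wG_2\prec n^{-3\alpha}\nu$, a contradiction. ∎

The next proof uses the principle that the means and the mixture of the conditional laws together determine the exponential family. A population version is the uniqueness of the martingale Schrödinger bridge (Nutz and Wiesel, 2024). We prove the quantitative form that we need directly.

**Lemma 8.** *Let $(\xi,F)$ be admissible, $Q_t=F_{m_t}$ and $\rho=\|\xi-\xi^*\|+n^{-1/2}$. Then*
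$$
n^{-1}\sum_t\{\|Q_t-Q_t^*\|_K+|V_F(m_t)-V_t^*|\}\prec\rho^{1/2}.
$$

*Proof.* Let $\bar Q$ and $\bar Q^*$ be the averages of the $Q_t$ and the $Q_t^*$, and let $P_n$ be the empirical distribution. Replacing $F$ by $Q_1$, Lemma 7 shows that $\theta_t=\theta_F(m_t)$ and $K_F(\theta_t)$ are $\prec1$. So is $K_{F^*}(\theta_t^*)$, by C2 and convexity. By C1, $n^{-1}\sum_t|m_t-\mu_t^*|\prec\rho$.

*Step 1: the mixtures are close.* Apply (4) to $h(y)=1(y\le x)$. By Lemmas 1 and 7, Lemma 2 applies to $g'$ on $U$ with arbitrarily small $\lambda$. Hence $\|\bar Q-P_n\|_K\prec\rho$.

Put $A=n^\varepsilon$. On $[-A,A]$, all densities $dQ_t^*/dF^*$ are at most $\exp(n^{2\varepsilon})$ w.h.p. Outside this interval, each $Q_t^*$ has mass at most $1/n$. Quantiles of $F^*$ thus give a deterministic grid of $O\{n\exp(n^{2\varepsilon})\}$ points whose open gaps all have $Q_t^*$-mass at most $1/n$. Apply Azuma's inequality to $1(Y_t\le x)$ and $1(Y_t<x)$ on this grid, and use monotonicity between grid points. Since $\varepsilon$ is arbitrary, $\|P_n-\bar Q^*\|_K\prec n^{-1/2}$. Thus $\|\bar Q-\bar Q^*\|_K\prec\rho$.

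*Step 2: reweighting.* For all real $y$, define
$$
r_t(y)=\frac{e^{\theta_ty-K_F(\theta_t)}}{n^{-1}\sum_se^{\theta_sy-K_F(\theta_s)}},
$$
and define $r_t^*$ in the same way from $F^*$ and the $\theta_t^*$. Then
$$
dQ_t=r_t\,d\bar Q,\qquad dQ_t^*=r_t^*\,d\bar Q^*,\qquad \sum_tr_t=\sum_tr_t^*=n.
$$
Since $|r_t'|\le2r_t\max_s|\theta_s|$, the average over $t$ of $r_t(0)+\int_{-A}^A|r_t'|$ is $O_\prec(A)$. Let
$$
D_t=\max_{j=0,1,2}\ \sup_x\Big|\int_{(-\infty,x]}y^jr_t\,d(\bar Q^*-\bar Q)\Big|.
$$
Integration by parts bounds the contribution of $[-A,A]$ to $n^{-1}\sum_tD_t$ by $O_\prec(A^3\rho)$. Outside this interval $\bar Q$ has no mass, and the contribution is at most $\int_{|y|>A}y^2d\bar Q^*\prec n^{-1}$. Since $\varepsilon$ is arbitrary, $n^{-1}\sum_tD_t\prec\rho$.

*Step 3: the components are close.* We can write $\log r_t-\log r_t^*=p_t+q_ty-\psi(y)$, where $p_t,q_t\prec1$ and $\psi$ does not depend on $t$. Consider the symmetrized Kullback–Leibler divergence
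$$
\mathcal J=\frac1n\sum_t\int(\log r_t-\log r_t^*)(r_t-r_t^*)\,d\bar Q^*.
$$
The term $\psi$ cancels because $\sum_t(r_t-r_t^*)=0$. Since $Q_t$ and $Q_t^*$ have means $m_t$ and $\mu_t^*$,
$$
\mathcal J=\frac1n\sum_t\Big\{\int(p_t+q_ty)r_t\,d(\bar Q^*-\bar Q)+q_t(m_t-\mu_t^*)\Big\}\prec\rho.
$$
Now $2(r-r^*)^2/(r+r^*)\le(r-r^*)\log(r/r^*)$. The Cauchy–Schwarz inequality gives
$$
\frac1n\sum_t\int(1+y^2)|r_t-r_t^*|\,d\bar Q^*\le\Big\{\mathcal J\int(1+y^2)^2d\bar Q^*\Big\}^{1/2}\prec\rho^{1/2}.
$$
Together with Step 2, this bounds the average differences of the distribution functions and of the second moments. The means differ by $O_\prec(\rho)$ on average, so the bound for the variances follows. ∎

### A.6 Proofs of Theorems 1 and 3

*Expansion for fixed $F$.* Let $(\xi,F)$ be admissible and put $W=1/V_F$. By Lemmas 1 and 7, $W$ and each of its derivatives are $\prec1$ on $U$. Lemmas 6 and 8 give
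$$
n^{-1}\sum_t|W(m_t^\circ)-1/V_t^*|^j\prec n^{-\kappa/2}\qquad(j=1,2).
$$
Apply Lemma 2 with $f=W$, $\zeta_t=1/V_t^*$ and arbitrarily small $\lambda$. The gradient of $l(\cdot,F)$ at $\xi^*$ is
$$
\sum_t\dot\mu_tW(m_t^\circ)(Y_t-m_t^\circ)=\sqrt n\,\Delta_n+O_\prec(n^{1/2-\kappa/4}).
$$
Its Hessian there is
$$
\sum_t\{\ddot\mu_tW(m_t^\circ)+\dot\mu_t\dot\mu_t^TW'(m_t^\circ)\}(Y_t-m_t^\circ)-\sum_t\dot\mu_t\dot\mu_t^TW(m_t^\circ).
$$
The first sum is $O_\prec(\sqrt n)$ by Lemma 2, and the second is $n\mathcal I+o_p(n)$. The third derivatives are $O_\prec(n)$ on $B$. Hence
$$
l(\xi^*+s/\sqrt n,F)-l(\xi^*,F)=s^T\Delta_n-\tfrac12s^T\mathcal Is+o_p(1+\|s\|^2), \tag{9}
$$
uniformly over admissible pairs and over $\xi^*+s/\sqrt n\in B$.

The conditional covariance of the martingale $\Delta_n$ tends to $\mathcal I$, and the sum of the conditional fourth moments of its increments is $O_\prec(n^{-1})$. The martingale central limit theorem gives $\Delta_n\to N(0,\mathcal I)$.

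*Existence.* Fix a sample on which the preceding bounds hold. By Lemma 1(iv), there is a maximizing sequence of admissible pairs. Normalize each $F$ so that $\theta_F(m_1)=0$. By Lemmas 6 and 7, $\xi$ stays in $B$ and the tilts $\theta_t$ stay bounded. Moreover,
$$
F(\{Y_t\})\ge\exp\{l(\xi,F)-|\theta_t|R\},
$$
so the masses stay bounded away from zero. A subsequence converges, and by (6) and continuity its limit is a maximizer. The same argument applies under $H_0$. Every maximizer is admissible.

*The profile likelihood.* We bound the profile likelihood on both sides, as in Murphy and van der Vaart (2000). Let $\mathcal A=\{\xi:pl(\xi)\ge pl(\xi^*)-\sqrt n+1\}$. For $\xi\in\mathcal A$, choose an admissible pair $(\xi,F^\xi)$ with $l(\xi,F^\xi)\ge pl(\xi)-1/n$. Then
$$
l(\xi,F^{\xi^*})-l(\xi^*,F^{\xi^*})-\frac1n\le pl(\xi)-pl(\xi^*)\le l(\xi,F^\xi)-l(\xi^*,F^\xi)+\frac1n.
$$
The left inequality holds throughout $B$. By (9), $\mathcal A$ therefore contains $\xi^*+s/\sqrt n$ for all $s$ in any fixed bounded set, w.h.p. Both inequalities together show that (9) holds for $pl$ on $\mathcal A$.

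It follows that the maximizers, with or without the constraint $H_0$, have $s=O_p(1)$ and lie within $o_p(1)$ of the corresponding maximizers of the quadratic. This proves the expansion in Theorem 1(a). Under $H_0$ it also gives
$$
LRT=\Delta_n^T\mathcal I^{-1}A^T(A\mathcal I^{-1}A^T)^{-1}A\mathcal I^{-1}\Delta_n+o_p(1),
$$
which proves Theorem 3. Lemmas 7 and 8, now with $\rho=O_p(n^{-1/2})$, give Theorem 1(b) and the consistency of the estimated information.

*Proof of Theorem 1(c).* At the MELE, call $t$ *good* if $\|Q_t-Q_t^*\|_K$, $|m_t-\mu_t^*|$ and $|V(m_t)-V_t^*|$ are all below $n^{-1/5}$. By Lemma 8, all but $o_p(n)$ indices are good. Choose a good $t_0$ with $\mu_{t_0}^*$ in the compact set $M_0$ from Lemma 4.

In a direction where $\mu_1^*$ is unbounded, ergodicity supplies another good index whose mean lies in a fixed compact subset of $\mathcal M$ strictly beyond $M$. In any other direction the support is bounded. By stochastic monotonicity, the second moments of $\hat F_m$, $m\in M$, are therefore bounded by a constant w.h.p.

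Write $d\hat F_m=e^{sy-k}dQ_{t_0}$. The law $Q_{t_0}$ has mass bounded below on a fixed half-line strictly beyond each end of $M$. By Lemma 1(iii), $s$ is bounded. So is $k$, which lies between $sm_{t_0}$ and $sm$.

Take any sequence of samples with these properties, and any sequence of points $m\in M$. Pass to a subsequence along which $s$, $k$, $m$ and $\mu_{t_0}^*$ converge. Integration by parts on compact intervals, together with the second-moment bound, shows that $\hat F_m$ converges in $\|\cdot\|_K$ to a tilt of $F^*$, and that its mean converges to the mean of that tilt. A tilt is determined by its mean, so the limit is also the limit of $F_m^*$. This proves uniform convergence on $M$. ∎

### A.7 Proof of Theorem 2

In both models $\mu_t(\xi)=\xi X_t$ and $\xi^*=1$. Let $A_t$ and $B_t$ be disjoint events determined by the $t$th observation, with $nP(A_t)\to\lambda_1>0$ and $nP(B_t)\to\lambda_2<\infty$. By independence, the probability that some $A_t$ occurs and no $B_t$ occurs tends to $e^{-\lambda_2}(1-e^{-\lambda_1})>0$.

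(a) Let $\Xi=[0,2]$ and $Y_t=X_t+Z_t$, where $X_t$ is standard Laplace and $Z_t$ is an independent standard normal variable. Then $P(X_t>x)=e^{-x}/2$ for $x>0$, and $H(x)\sim e^{1/2-x}/2$. So C1–C4 hold with $c=0$. Take
$$
A_t=\{X_t>1+\log n,\ Y_t\le\log n\},\qquad B_t=\{Y_t>\log n\}.
$$
Here $\lambda_1=\frac12\int_1^\infty e^{-z}\Phi(-z)\,dz$ and $\lambda_2=e^{1/2}/2$. On the event above, feasibility forces $\xi(1+\log n)<\log n$.

(b) Let $\Xi=[1/4,2]$ and $P(X_t>x)=x^{-3}$ for $x\ge1$. Given $X_t$, let $Y_t$ be exponential with mean $X_t$. The parametric estimator $[n^{-1}\sum_tY_t/X_t]_\Xi$ is consistent. Take
$$
A_t=\{X_t>2n^{1/3},\ Y_t\le n^{1/3}\},\qquad B_t=\{Y_t>n^{1/3}\}.
$$
Here $\lambda_1=\int_2^\infty3z^{-4}(1-e^{-1/z})\,dz$ and $\lambda_2=6$. On the event above, feasibility forces $\xi<1/2$. ∎

### A.8 Proof of Corollary 1

*Condition C4 in Example 1.* A stationary causal ARMA process with Gaussian innovations is geometrically strongly mixing (Mokkadem, 1988). The variables $\mu_t^*$ and $Y_t$ are normal, and $\operatorname{var}\mu_t^*<\operatorname{var}Y_t$. Both tails are therefore of type (b).

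*Condition C4 in Example 2.* The means are bounded away from zero, so the lower tail is of type (a). Drop the stars from the parameters. For $a+b<1$, the stationary process $(Y_t,\mu_t^*)$ is ergodic and $(Y_t)$ is geometrically absolutely regular (Neumann, 2011). It remains to compare the upper tails.

Let $\phi(s)=as+e^{bs}-1$, and let $\tau$ be its positive fixed point. We have
$$
E(e^{s\mu_{t+1}^*}\mid\mathcal F_{t-1})=\exp\{s\omega+\phi(s)\mu_t^*\}.
$$
For $0<s<\tau$, the iterates $\phi^k(s)$ decrease geometrically. Stationarity and Jensen's inequality give, for every $T>0$,
$$
E\min(e^{s\mu_1^*},T)\le E\min(e^{C+\phi^k(s)\mu_1^*},T),\qquad C=\omega\sum_{j\ge0}\phi^j(s).
$$
Letting $k\to\infty$ and then $T\to\infty$ shows that $Ee^{s\mu_1^*}<\infty$. Thus $G(x)=P(\mu_1^*\ge x)\le e^{-\tau x+o(x)}$.

For the matching lower bound, use Stirling's formula in the form
$$
P\{\mathrm{Poisson}(x)>\varrho x\}=\exp\{-x(\varrho\log\varrho-\varrho+1)+o(x)\}\qquad(\varrho>1).
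$$
Take $\varrho=e^{b\tau}$ and $r=a+b\varrho=\phi'(\tau)>1$. Then $\varrho\log\varrho-\varrho+1=\tau(r-1)$, so (2) gives
$$
G(rx)\ge G(x)e^{-\tau(r-1)x+o(x)}.
$$
Iterating from $x\in[1,r]$, where $G\ge G(r)>0$, yields $G(x)=e^{-\tau x+o(x)}$.

Now take $\varrho=1+\tau$. Then
$$
H(x)\ge G(x/\varrho)\,P\{\mathrm{Poisson}(x/\varrho)>x\}=e^{-x\log(1+\tau)+o(x)}.
$$
The reverse inequality follows from $Ee^{sY_1}=E\exp\{(e^s-1)\mu_1^*\}$, which is finite for $s<\log(1+\tau)$. Since $\log(1+\tau)<\tau$, the upper tail is of type (b).

*Conditions C1–C3.* In both examples all moments of $Y_t$ are finite, $V_t^*$ is bounded below, and $|\theta_t^*|\le C(1+|\mu_t^*|)$. The computed means and their derivatives approach those of
$$
\tilde\mu_t(\xi)=\frac\omega{1-a}+b\sum_{j\ge0}a^jY_{t-1-j}
$$
at a geometric rate, uniformly on $\Xi$. This gives C1 and C2.

Since $V_t^*>0$, an affine combination of past responses with summable coefficients vanishes almost surely only if all its coefficients vanish. The first three coefficients of $\tilde\mu_t$ are $\omega/(1-a)$, $b$ and $ab$. As $b^*\ne0$, they identify $\xi^*$ and have a nonsingular Jacobian there. Hence $E\{\tilde\mu_t(\xi)-\tilde\mu_t(\xi^*)\}^2>0$ for $\xi\ne\xi^*$, and the components of the gradient at $\xi^*$ are linearly independent. The ergodic theorem for continuous functions on $\Xi$, with a Taylor expansion near $\xi^*$, gives C3.

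Finally, $\mu_1^*$ is unbounded in every direction in which $F^*$ is, so Theorem 1(c) applies. ∎
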